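# A Threshold at Four Units per Area for Second-Order Unbiased MSE Estimation of Sinha–Rao Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the bias of a mean squared error (MSE) estimator for the robust predictor of Sinha and Rao can be when both distributions in the nested error model are unknown and have eight bounded moments. There are $k$ areas with at most $m\ge2$ sampled units, and a positive fraction have exactly $m$. We consider estimators whose second moments grow at most polynomially in $k$, and predictors whose scale ratio is not an integer.

For the $m$-unit predictor with known parameters, using Huber's score or a smooth version of it, the minimax bias has exact order $(k\log^3k)^{-m/4}$. With estimated parameters, a smooth score and a regular root of the estimating equations, we construct a nonnegative, consistent MSE estimator whose bias is $o(1/k)$ in every area if $m\ge4$. If $m\le3$, no estimator achieves this in the areas with $m$ units, and the minimax bias there is again of order $(k\log^3k)^{-m/4}$.

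**Keywords:** Small area estimation; Mean squared error; Second-order unbiasedness; Bootstrap; Minimax bias; Nested error model

## 1 Introduction

An MSE estimator for a small area predictor is called second-order unbiased if its bias is $o(1/k)$, where $k$ is the number of areas. This has been the standard of accuracy since Prasad & Rao (1990), because estimating the model parameters contributes a term of order $1/k$ to the MSE. For the empirical best linear unbiased predictor (EBLUP) the standard is met under normality (Das et al. 2004) and without it (Lahiri & Rao 1995, Hall & Maiti 2006, Chen et al. 2025). The distribution-free results use linearity: to the order required, the MSE involves only a few moments. Rao & Rao (2026) give a recent review.

Robust predictors are nonlinear, so even the leading term of their MSE depends on the whole distributions of the random effects and errors. Sinha & Rao (2009) estimate it by a parametric bootstrap and Chambers et al. (2014) by linearization. Jiongo et al. (2013) and Bertarelli et al. (2021) propose other bootstraps. Sugasawa (2020) obtains second-order unbiasedness for a robust area-level predictor under a normal model.

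Our starting point is Jiongo & Nguimkeu (2016), who seek an MSE estimator for the Sinha–Rao predictor that needs no normality and allows the areas to stay small. Their consistency theorem assumes stable distributions with finite variance, and such distributions are normal. Outside that case, imitating the data seems to require deconvolution of two unknown laws, which need not even be identified. To our knowledge, the attainable bias in this problem was not known.

We show that it is governed by the largest area sample size $m$. Put
$$r_k=(k\log^3k)^{-m/4}.$$
The following statements assume eight moments and a non-integer scale ratio. The lower bounds apply to estimators with polynomially bounded second moments.

1. With known parameters and $m$ units per area, the minimax bias has exact order $r_k$, for Huber's score and for its smooth versions (Theorems 1 and 3).
2. With estimated parameters, a smooth score and the design and root conditions of Section 2.3, a nonnegative second-order unbiased estimator exists in every area if $m\ge4$ (Theorem 2).
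3. Under the same conditions with $m\le3$, the minimax bias in the areas with $m$ units has exact order $r_k$. Every estimator fails to be second-order unbiased there at a generic pair of densities (Theorem 3).

For the EBLUP, by contrast, two units per area suffice (Hall & Maiti 2006).

The construction rests on two facts. First, if a within-area difference from another area is added to one observation, the covariance of the perturbed predictor with the random effect can be estimated without bias. Second, a certain mixed derivative of the Sinha–Rao predictor has compact support. This lets us extrapolate back to the unperturbed predictor without any condition on the characteristic functions.

Several ingredients have precedents. Our identity is a relative of those of Kotlarski (1967) and Li & Vuong (1998). Adding noise and extrapolating goes back to Cook & Stefanski (1994), and Oliveira et al. (2021) estimate risk by adding Gaussian noise. Ignatiadis et al. (2023) avoid a noise model by holding out one replicate, which our predictor cannot spare. Unbiased estimation of approximating polynomials is used by Lepski et al. (1999), Cai & Low (2011) and Wu & Yang (2019). Our polynomial is of a type used in iterative regularization (Engl et al. 1996). The lower bound combines high-frequency perturbations, as in Fan (1991), with a change of measure, as in Derumigny & Schmidt-Hieber (2023).

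Section 2 sets out the model and the structure of the predictor. Section 3 describes the estimator and proves its validity, and Section 4 proves the lower bounds. Section 5 concludes. The technical lemmas are proved in Section 6.

## 2 Preliminaries

### 2.1 Underlying Model

Area $l$ has $N_l$ units, of which the first $n_l$ are sampled, and
$$y_{lj}=x_{lj}^\top\beta+v_l+e_{lj},\qquad l=1,\dots,k,\quad j=1,\dots,N_l.\tag{1}$$
The covariates are fixed. The $v_l$ and $e_{lj}$ are mutually independent, with mean zero and unknown laws $F=(F_v,F_e)$. Write $y_l$ and $X_l$ for the sampled responses and design matrix, and $Y_l=y_l-X_l\beta$.

A generic area with $m$ units is denoted $Y=v\mathbf 1+e$, with coordinates $Y_1,\dots,Y_m$. For a predictor $g$ of $v$, let
$$M(g)=E\{g(Y)-v\}^2.$$
The letters $c$ and $C$ denote positive constants that depend on neither $k$ nor $F$. The $L^r$ norm of a random variable is $\|\cdot\|_r$.

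### 2.2 Robust Estimation

Let $\theta=(\beta',s_v^2,s_e^2)$ be a working parameter. Put $s^2=s_v^2+s_e^2$ and $V_l=s_e^2I+s_v^2\mathbf 1\mathbf 1^\top$. Given a score $\psi$, let $\psi_l=\psi\{(y_l-X_l\beta')/s\}$ coordinatewise, and let $K=E\psi(Z)^2$ for standard normal $Z$. The estimating function $\Psi_l(y_l;\theta)$ of Sinha & Rao (2009) has components
$$sX_l^\top V_l^{-1}\psi_l,\qquad \operatorname{tr}\{V_l^{-1}\dot V V_l^{-1}(s^2\psi_l\psi_l^\top-KV_l)\},\quad \dot V\in\{\mathbf 1\mathbf 1^\top,I\}.$$
The estimator $\hat\theta$ is a measurable minimizer of $|\sum_l\Psi_l|$ over a compact set $\Theta$.

Let $h(y)=h(y;s_v,s_e)$ be the root $z$ of the Fellner (1986) equation
$$s_e^{-1}\sum_j\psi\{(y_j-z)/s_e\}=s_v^{-1}\psi(z/s_v).\tag{2}$$
We call the scales *tie-free* if they are positive and $s_e/s_v\notin\{1,\dots,m\}$. At the excluded ratios, (2) can have an interval of roots.

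Fix a target area $i$. Let $\bar x$ be the mean covariate of its nonsampled units, and let $f_i=n_i/N_i$. Define
$$H(y;\theta)=\bar x^\top\beta'+h(y-X_i\beta';s_v,s_e).$$
The Sinha–Rao predictor of the area mean is $N_i^{-1}\sum_{j\le n_i}y_{ij}+(1-f_i)H(y_i;\hat\theta)$. Its MSE is
$$\mathrm{MSE}_i=(1-f_i)^2\Big\{M_i+\frac{\sigma_e^2}{N_i-n_i}\Big\},\qquad M_i=E\{H(y_i;\hat\theta)-\bar x^\top\beta-v_i\}^2,\tag{3}$$
where $\sigma_e^2$ is the variance of $F_e$.

The limit of $\hat\theta$ is described by three equations in $\vartheta=(\mu,s_v^2,s_e^2)$. With $z_j=(Y_j-\mu)/s$, they are
$$E\psi(z_1)=0,\qquad E\psi(z_1)^2=K,\qquad E\psi(z_1)\psi(z_2)=Ks_v^2/s^2.\tag{4}$$
Given a solution, let $\theta_R$ have these scales and the regression vector $\beta$ with $\mu$ added to its intercept. Then $E\Psi_l(y_l;\theta_R)=0$ for every $l$. The limiting predictor of $v_i$ is $g_R(Y)=\mu+h(Y-\mu\mathbf 1)$.

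### 2.3 Assumptions and Structure of the Predictor

**Assumption A0.** The score $\psi$ is odd and constant on $[b,\infty)$. It is either Huber's function $\max\{-b,\min(u,b)\}$ or *smooth*, meaning $C^\infty$ with $\psi'>0$ on $(-b,b)$.

**Assumption A1.** $F$ ranges over a class $\mathcal F$ whose $q$th absolute moments are uniformly bounded, for an integer $q\ge8$.

**Assumption A2.** We have $1\le n_l\le m$ and $n_l<N_l$, where $m\ge2$ is fixed, and at least $ck$ areas have $n_l=m$. The covariates are bounded and include an intercept, and $k^{-1}\sum_lX_l^\top X_l\ge cI$.

**Assumption A3.** The scales in $\Theta$ are tie-free. For each $F\in\mathcal F$, (4) has a solution such that $\Theta$ contains the ball of radius $c$ about $\theta_R$, $M(g_R)\ge c$, and
$$\Big|k^{-1}\sum_lE\Psi_l(y_l;\theta)\Big|\ge c|\theta-\theta_R|\qquad(\theta\in\Theta).$$

Assumption A3 says that the root is regular and well separated. Suppose that A2 holds, $\psi$ is smooth, and (4) has a tie-free solution with nonsingular Jacobian and $M(g_R)>0$. Then A3 holds for all nearby laws if $\Theta$ is a small ball. Indeed, the first block of $\Psi_l$ forces a null direction of the mean derivative to move only the intercept and the scales. In such directions, the mean derivative is the derivative of (4) multiplied by a matrix that is bounded below. Normal laws qualify for all but finitely many variance ratios.

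Let $\mathbf u_1,\dots,\mathbf u_m$ be the coordinate vectors and $\mathbf u_0=\mathbf 1$. For $t\in\mathbb R^m$ put $t_0=t_1+\dots+t_m$. Fourier transforms are normalized by $f(y)=\int e^{\mathrm it^\top y}\check f(t)\,dt$. Define
$$\mathcal D=(\partial_1+\dots+\partial_m)\,\partial_1\cdots\partial_m,\qquad \varpi(t)=\prod_{j=0}^m(1+|t_j|)^{-1}.$$
Let $\mathcal H$ be the class of Lipschitz functions $g$ on $\mathbb R^m$ for which the distribution $\nu=\mathcal Dg$ has compact support and
$$\|g\|_*=\sum_{z\in\mathbb Z^m}\ \sup_{t\in z+[0,1]^m}|\check\nu(t)|\varpi(t)<\infty.$$

**Lemma 1.** *Under A0, with tie-free scales and $m\ge2$ units, $h$ is well defined and symmetric, $h\in\mathcal H$, and $\mathcal Dh\ne0$. If $\psi$ is smooth, all derivatives of $h$ of positive order in $(y,s_v,s_e)$ are bounded, also with fewer than $m$ units. These bounds, and the support of $\mathcal Dh$, are uniform over compact sets of tie-free scales.*

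For $g\in\mathcal H$ put $\omega(t)=\check\nu(t)/\prod_{j=0}^m(\mathrm it_j)$, and let $\Delta_{j,z}g(y)=g(y)-g(y+z\mathbf u_j)$. Each difference is an integral of a directional derivative, so
$$\Delta_{0,z_0}\cdots\Delta_{m,z_m}g(y)=\int e^{\mathrm it^\top y}\,\omega(t)\prod_{j=0}^m(1-e^{\mathrm it_jz_j})\,dt.\tag{5}$$
The integral converges absolutely, since $\int|\omega(t)|\prod_{j=0}^m\min(1,|t_j|)\,dt\le C\|g\|_*$.

## 3 The MSE Estimator

### 3.1 Description of the Method

We have $M(g)=Eg(Y)^2+EY_1Y_2-2E\{vg(Y)\}$, and only the last term involves a latent variable. For an independent copy $Y'$ of $Y$, define
$$Z_0=Y_1',\quad W_0=Y_2';\qquad Z_j=Y_1'-Y_2',\quad W_j=Y_j-Y_1'\quad(1\le j\le m).$$

**Lemma 2.** *If $g$ is measurable with at most linear growth, then for $0\le j\le m$,*
$$E\{v\,g(Y+Z_j\mathbf u_j)\}=E\{W_j\,g(Y+Z_j\mathbf u_j)\}.$$

**Proof.** For $j=0$, the argument of $g$ is symmetric in $(v,v')$ and independent of $e_2'$, and $W_0=v'+e_2'$. For $j\ge1$, it is symmetric in $(e_j,e_1')$ and independent of $v'$, and $W_j=v-v'+(e_j-e_1')$. □

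Let $\phi$ be the characteristic function of $F_e$, and set
$$\Gamma(t)=E(ve^{\mathrm it^\top Y}),\qquad A(t)=\frac1m\sum_{j=1}^m|\phi(t_j)|^2\in[0,1].$$
Lemma 2 will give an unbiased estimator of $A\Gamma$, which we must divide by $A$. Division is unstable where $A$ is small, but there $\Gamma$ is small too. By the inequality of arithmetic and geometric means,
$$|\Gamma(t)|\le E|v|\prod_{j=1}^m|\phi(t_j)|\le C A(t)^{m/2}.\tag{6}$$

We replace $1/A$ by a polynomial. Given a group size $d$ and a small $\kappa>0$, put $L=\lfloor\kappa(d\log^3d)^{1/4}\rfloor$. With $T_n$ the Chebyshev polynomial of degree $n$, let
$$R(x)=\Big\{\frac{(-1)^LT_{2L+1}(\sqrt x)}{(2L+1)\sqrt x}\Big\}^m,\qquad Q(x)=\frac{1-R(x)}x.$$
These are polynomials of degree at most $mL$, and $R(0)=1$. Since $|\sin nu|\le n|\sin u|$,
$$|R(x)|\le\min\{1,(L\sqrt x)^{-m}\}\qquad(0\le x\le1).\tag{7}$$

The basic estimator of $M(g)$ uses $(m+5)d$ independent copies of $Y$.

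**Step 1:** Form $d$ disjoint tuples $(Y,Y^{(0)},\dots,Y^{(m)})$. In each, compute $Z_j$ and $W_j$ with $Y'=Y^{(j)}$, and put $g_0=g$ and $g_{j+1}=\Delta_{j,Z_j}g_j$. Let $\hat C$ and $\hat\pi(t)$ be the averages over tuples of
$$g(Y)^2+Y_1Y_2-2\sum_{j=0}^mW_j\,g_j(Y+Z_j\mathbf u_j)\qquad\text{and}\qquad\prod_{j=0}^m(1-e^{\mathrm it_jZ_j}).$$

**Step 2:** Take two new groups of $d$ areas. Let $\hat B(t)$ be the average of $W_j\exp(\mathrm it^\top Y+\mathrm it_jZ_j)$ over $Y$ in the first group, $Y'$ in the second, and $1\le j\le m$.

**Step 3:** For each of the last $d$ areas, compute $\xi_l=m^{-1}\sum_{j=1}^m\cos\{t_j(Y_{l1}-Y_{l2})\}$. Obtain $\hat Q(t)$ from $Q$ by replacing each power $x^r$ with the average $\bar e_r(\xi)$ of all products of $r$ distinct $\xi_l$.

**Step 4:** For a cutoff $\lambda\le\infty$, put
$$\hat M(g)=\hat C-2\operatorname{Re}\int_{|t|\le\lambda}\omega(t)\hat\pi(t)\hat B(t)\hat Q(t)\,dt.$$

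Multiplying a Fourier transform by $\xi_l$ amounts to adding a resampled within-area difference, with a random sign, to a randomly chosen unit. The procedure is therefore a bootstrap iterated up to $mL$ times, with Chebyshev weights on the iterates.

Three more steps deal with estimated parameters. Choose a set $S$ of $(m+7)d$ areas other than $i$. Of these, $(m+5)d$ have $m$ units and are used in Steps 1–4. The others form two groups of $d$ areas in which the average of $X_l^\top X_l$ is at least $cI$. Under A2 this is possible for large $d$ and small $d/k$, because randomly chosen groups qualify with high probability. Let $\mathcal I$ consist of the areas outside $S\cup\{i\}$.

**Step 5:** Compute $\hat\theta_{\mathcal I}$ from the areas in $\mathcal I$, and put $\hat J=-k^{-1}\sum_{l\in\mathcal I}\partial_\theta\Psi_l(y_l;\hat\theta_{\mathcal I})$. Fix a smooth compactly supported $\chi$ equal to one on the unit ball. Restore the influence of area $i$ on the fit by setting
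$$\tilde H(y)=H(y;\hat\theta_{\mathcal I})+k^{-1}\chi(y/\log k)\,\nabla_\theta H(y;\hat\theta_{\mathcal I})^\top\hat J^{-1}\Psi_i(y;\hat\theta_{\mathcal I}).$$
Omit the second term if $\hat J$ is singular or $\|\hat J^{-1}\|>\log k$.

**Step 6:** For a trial value $\beta'$, let $g_{\beta'}(Y)=\tilde H(Y+X_i\beta')-\bar x^\top\beta'$. If $n_i<m$, regard it as a function on $\mathbb R^m$ that ignores the last coordinates. Let $\hat M[\beta']$ be the result of Steps 1–4 for $g_{\beta'}$, applied to the residuals $y_l-X_l\beta'$ with $\lambda=k^{1/20}$. With $\tilde\beta_1,\tilde\beta_2$ the least squares estimators from the two extra groups, put
$$M^\dagger=2\hat M[(\tilde\beta_1+\tilde\beta_2)/2]-\tfrac12\{\hat M[\tilde\beta_1]+\hat M[\tilde\beta_2]\}.$$

**Step 7:** Truncate $M^\dagger$ to $[0,\log k]$ and call the result $\hat M_i$. Let $\hat\sigma_e^2$ be the residual mean square of the regression with fixed area effects. Substitute $\hat M_i$ and $\hat\sigma_e^2$ in (3) to obtain $\widehat{\mathrm{MSE}}_i$.

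### 3.2 Validity of the Estimator

Write $\Lambda=\exp\{C(L^4/d)^{1/3}\}$, where $C$ depends only on $m$. Then $\Lambda\le d^{C\kappa^{4/3}}$, which is an arbitrarily small power of $d$ when $\kappa$ is small.

**Lemma 3.** *Let $A\in[0,1]$ and $mL\le d$. Let $\xi_1,\dots,\xi_d$ be independent, with $|\xi_l|\le1$ and $|E\xi_l-A|\le d^{-1/2}$. Then*
$$\|\hat Q\|_4\le\frac{C\Lambda}{A+L^{-2}},\qquad A\|A\hat Q-1\|_4\le\frac{C\Lambda}{L^2},\qquad \frac{A^2|Q^{(r)}(A)|}{r!}\le\frac{(CL^2)^r}{L^2}\quad(r\ge1).$$

**Theorem 1.** *Assume A1. Let $m\ge2$ and $g\in\mathcal H$; in particular, $g$ may be a Sinha–Rao predictor with known tie-free parameters and any score in A0. Apply Steps 1–4 to $k$ independent copies of $Y$, with $d=\lfloor k/(m+5)\rfloor$ and $\lambda=\infty$. For every $\varepsilon>0$ and all sufficiently small $\kappa$, uniformly over $\mathcal F$,*
$$E\hat M(g)-M(g)=O(r_k),\qquad \|\hat M(g)-M(g)\|_4=O\big(k^{-1/2+1/(4q)+\varepsilon}\big).$$

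**Proof.** *Bias.* Telescoping gives
$$g(Y)=\sum_{j=0}^mg_j(Y+Z_j\mathbf u_j)+g_{m+1}(Y).$$
Apply Lemma 2 to the $j$th summand, conditionally on $g_j$, and apply (5) to $g_{m+1}$. With $\pi=E\hat\pi$, this yields
$$M(g)=E\hat C-2\int\omega\pi\Gamma\,dt.$$
Lemma 2 for $y\mapsto e^{\mathrm it^\top y}$ gives $E\hat B=A\Gamma$. Also $E\xi_l=A$, so $E\hat Q=Q(A)$. The factors $\hat\pi$, $\hat B$ and $\hat Q$ are independent, and hence
$$E\hat M(g)-M(g)=2\int\omega\,\pi\,\Gamma\,R(A)\,dt.\tag{8}$$
By (6) and (7), $|\Gamma R(A)|\le CL^{-m}$. Moreover $\|\hat\pi\|_4\le C\prod_{j=0}^m\min(1,|t_j|)$. The bias is therefore at most $C\|g\|_*L^{-m}=O(r_k)$.

*Stochastic error.* The error in $\hat C$ is $O(d^{-1/2})$ in $L^4$, and that in $\hat\pi$ is at most $Cd^{-1/2}\prod_{j=0}^m\min(1,|t_j|)$.

Let $D(t)=\sum_{j=1}^m|\phi'(t_j)|$. The $j$th part of $\hat B$ is a difference of two products of independent averages. These averages have $L^4$ errors $O(d^{-1/2})$, and their means are
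$$E(Y_je^{\mathrm it^\top Y}),\qquad |\phi(t_j)|^2,\qquad Ee^{\mathrm it^\top Y},\qquad E(Y_1'e^{\mathrm it_jZ_j}).$$
Since $m\ge2$ and $|\phi(t_j)|^2\le mA$, each mean is $O(A+D\sqrt A)$. Thus
$$\|\hat B-A\Gamma\|_4\le C\{(A+D\sqrt A)d^{-1/2}+d^{-1}\}.\tag{9}$$
Write $\hat B\hat Q-\Gamma=(\hat B-A\Gamma)\hat Q+\Gamma(A\hat Q-1)$. By Lemma 3, (6) and (9), for large $d$,
$$\|\hat B\hat Q-\Gamma\|_4\le C\Lambda d^{-1/2}\Big\{\log^{3/2}d+\sum_{j=1}^m\frac{|\phi'(t_j)|}{|\phi(t_j)|+1/L}\Big\}.$$

Each ratio in the sum has integral at most $CL^{1/q}\log L$ over any unit interval. To see this, it suffices to treat the real or imaginary part $u$ of $\phi$. Cut the interval into pieces of length $\ell=cL^{-1/q}$. On each piece, the Taylor polynomial $P$ of degree $q-1$ satisfies $|u-P|\le1/(2L)$ and $|u'-P'|\le C/(L\ell)$. The integral over that piece is at most
$$\int\frac{|P'|}{|P|+1/(2L)}+C\le C\log L,$$
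because $|P|\le2$ and $|P|$ has at most $2q$ intervals of monotonicity.

Summing over unit cubes and using the definition of $\|g\|_*$, we obtain
$$\|\hat M(g)-M(g)\|_4\le C\Lambda d^{-1/2}L^{1/q}\log^2d.\tag{10}$$
This proves the second assertion. □

The next two lemmas assume A0–A3 with a smooth score, and $\lfloor k/\log k\rfloor\le d\le c_0k$ for a sufficiently small $c_0$. In them, $M(g_\beta)$ is computed conditionally on the areas in $\mathcal I$.

**Lemma 4.** *Uniformly over $\mathcal F$, we have $M_i=M(g_R)+O(1/k)$ and $\|M(g_\beta)-M(g_R)\|_4=O(k^{-1/2})$. Moreover,*
$$M_i=E\,M(g_\beta)+O\Big(\frac d{k^2}+\frac1{k\log k}\Big).$$

**Lemma 5.** *Condition on the areas in $\mathcal I$. There are a bounded vector $a$ and a bounded symmetric matrix $G$ such that, for all nonrandom $|\gamma|\le k^{-1/3}$,*
$$E\hat M[\beta-\gamma]=M(g_\beta)+a^\top\gamma+\gamma^\top G\gamma+O\big(L^{-m}1_{\{n_i=m\}}+k^{-2}+|\gamma|^3+L^2|\gamma|^4\big),$$
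$$\|\hat M[\beta-\gamma]-M(g_\beta)\|_4\le C\Lambda\big(d^{-1/2}L^{1/q}\log^2d+|\gamma|\big).$$
*The bounds are uniform over $\mathcal F$ and the conditioning data.*

We can now prove the main positive result.

**Theorem 2.** *Assume A0–A3 with a smooth score. Fix $0<\varepsilon\le1/20$ and take $\kappa$ sufficiently small. The following hold uniformly over $\mathcal F$.*

*(a) If $m\ge4$ or $n_i<m$, and $d=\lfloor k/\log k\rfloor$, then*
$$E\,\widehat{\mathrm{MSE}}_i-\mathrm{MSE}_i=O\Big(\frac1{k\log k}\Big).$$

*(b) If $n_i=m\le3$ and $d=\lfloor c_0k\rfloor$, the bias is $O(r_k)$.*

*In both cases $\widehat{\mathrm{MSE}}_i\ge0$ and $\|\widehat{\mathrm{MSE}}_i-\mathrm{MSE}_i\|_2=O(k^{-1/2+1/(4q)+\varepsilon})$.*

**Proof.** The estimator $\hat\sigma_e^2$ is nonnegative and unbiased, with variance $O(1/k)$. It remains to treat $\hat M_i$.

Put $\gamma_j=\beta-\tilde\beta_j$. These vectors are independent of each other and of the other data used in $M^\dagger$. They have mean zero and $\|\gamma_j\|_8=O(d^{-1/2})$. The event $\mathcal G=\{|\gamma_1|,|\gamma_2|\le k^{-1/3}\}$ therefore satisfies $P(\mathcal G^c)=O(k^{-4/3}\log^4k)$.

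On $\mathcal G$ we apply Lemma 5 to the three terms of $M^\dagger$. The linear and quadratic parts combine to
$$a^\top(\gamma_1+\gamma_2)/2+\gamma_1^\top G\gamma_2.$$
This has mean zero, and by Hölder's inequality its expectation on $\mathcal G^c$ is $O(k^{-3/2})$. The cubic and quartic remainders have expectation $k^{-3/2+o(1)}$. With Lemma 4 we obtain
$$E(M^\dagger;\mathcal G)=M_i+O\Big(L^{-m}1_{\{n_i=m\}}+\frac d{k^2}+\frac1{k\log k}\Big).\tag{11}$$
The same two lemmas give
$$E\{|M^\dagger-M(g_R)|^4;\mathcal G\}=O(k^{-2+1/q+4\varepsilon})=O(k^{-3/2}).\tag{12}$$

Since $c\le M(g_R)\le C$, truncation changes $M^\dagger$ by at most $C|M^\dagger-M(g_R)|^4$. On $\mathcal G^c$ we use $0\le\hat M_i\le\log k$. Hence (11) also holds for $E\hat M_i$, and the first bound in (12) gives the stated root mean squared error.

If $m\ge4$ and $d=\lfloor k/\log k\rfloor$, then $L^{-m}=O\{1/(k\log^2k)\}$, which proves (a). In (b), $L^{-m}\asymp r_k$ dominates the other terms of (11). □

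## 4 Lower Bounds on the Bias

Let $\mathcal P$ be the space of pairs of mean-zero densities with finite $q$th moments. We give it the complete metric induced by the norm $\int(1+|x|^q)|f(x)|\,dx$ on each component. Let $\mathcal U$ be any nonempty open subset of $\mathcal P$, for example a small neighbourhood of a pair of normal densities. Call a sequence of estimators $\hat T_k$ *tame* if $\sup_{\mathcal U}E\hat T_k^2=O(k^a)$ for some $a$.

**Theorem 3.**

*(a) Let $m\ge2$, and let $g\in\mathcal H$ be symmetric with $\mathcal Dg\ne0$. Every tame sequence based on $k$ independent copies of $Y$ satisfies*
$$\liminf_{k\to\infty}\ r_k^{-1}\sup_{F\in\mathcal U}|E\hat T_k-M(g)|>0.$$

*(b) Assume A0–A3 with a smooth score, $\mathcal U\subset\mathcal F$ and $n_i=m\le3$. The same conclusion holds for tame estimators of $\mathrm{MSE}_i$, even if $\beta$ is known.*

*(c) In the setting of (b), take any sequence of estimators. The set of $F\in\mathcal U$ at which its second moment grows at most polynomially and its bias is $O(1/k)$ is meagre, that is, a countable union of nowhere dense sets.*

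By Lemma 1, part (a) covers the Sinha–Rao predictor with any score in A0. Together with Theorems 1 and 2, this gives the exact orders and the threshold stated in the introduction, for every class $\mathcal F$ in those theorems that contains such a $\mathcal U$.

**Proof.** *A base law.* Choose $F^0=(f_v,f_e)\in\mathcal U$ such that both densities are at least $c(1+x^2)^{-q}$ and have transforms supported in $[-B,B]$, for some $B\ge m+1$. Such pairs are dense in $\mathcal P$. To obtain one, mix a given pair with a small multiple of the normalized density $(1+x^2)^{-q}$. Then convolve with a concentrated even Schwartz density whose transform has compact support.

*A perturbation.* Put $\tau=2(m+1)B$. Take complex Schwartz functions $P$ and $P_0$ with
$$\check P\in C_c^\infty(\tau-1,\tau+1),\qquad \check P_0\in C_c^\infty(m\tau-B,m\tau+B),$$
where $\check P_0$ is a nonzero constant on $[m\tau-m,m\tau+m]$. Define
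$$U(y)=2\operatorname{Re}\int P_0(v)\prod_{j=1}^mP(y_j-v)\,dv.$$
By Parseval's identity, $\int gU$ is a nonzero real multiple of
$$\operatorname{Re}\int\omega(-t)\check P_0(t_0)\prod_{j=1}^m\check P(t_j)\,dt.$$
The function $\check\nu$ is entire and nonzero. Hence the symmetric function $\omega(-t)$ does not vanish identically on $(\tau-1,\tau+1)^m$. By polarization, the last integral is nonzero for some $P$. Multiplying $P_0$ by a constant if necessary, we may assume
$$\delta:=2\int gU\ne0.$$

For $\sigma\in\{0,1\}$, $0<\epsilon\le\epsilon_0$ and $0\le\eta\le\zeta\epsilon^{m/2}$, consider the pair
$$f_v+2\eta\epsilon^{-m/2}\operatorname{Re}P_0(\cdot+\sigma),\qquad f_e+2\epsilon^{1/2}\operatorname{Re}P(\cdot-\sigma).\tag{13}$$
All moments of the perturbations vanish, and the perturbations are dominated by multiples of the base densities. So these pairs lie in $\mathcal U$ if $\epsilon_0$ and $\zeta$ are small.

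Substitute (13) in $\int f_v(v)\prod_jf_e(y_j-v)\,dv$ and expand. Label each factor $\iota_j=0,1,-1$ according as it is a base density, a perturbation, or the conjugate of one. As a function of $v$, a term has its spectrum within $(m+1)B$ of $(m\iota_0-\sum_{j\ge1}\iota_j)\tau$. Unless this centre is zero, its integral vanishes, and so does its integral against $v$. The terms that remain have either $\iota_0=\sum_{j\ge1}\iota_j=0$, or all labels equal to $1$, or all equal to $-1$.

The density of $Y$ is therefore
$$p_{\sigma,\epsilon}+\eta U,\qquad p_{\sigma,\epsilon}=p_0+\sum_{1\le r\le m/2}\epsilon^rp^{(\sigma,r)},\tag{14}$$
where $p_0$ is the base density. The functions $p^{(\sigma,r)}$ and $U$ integrate to zero and are bounded in absolute value by $Cp_0$.

The substitution $v\mapsto v-\sigma$ shows that $U$ does not depend on $\sigma$. In $E\{vg(Y)\}$ the same substitution produces the extra term $-\sigma\eta\int gU$. Thus $M(g)$ equals
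$$\mathsf m_\sigma(\epsilon,\eta)=\mathsf m_\sigma(\epsilon,0)+\eta(\alpha+\sigma\delta),\tag{15}$$
where $\alpha$ is a constant and $\mathsf m_\sigma(\epsilon,0)$ is a polynomial whose value at zero does not depend on $\sigma$.

*Proof of (a).* For complex $\epsilon$, define the polynomial
$$G(\epsilon)=\sum_{\sigma=0}^1(-1)^{1-\sigma}\int\hat T_k\,\{(p_{\sigma,\epsilon}+\eta U)^{\otimes k}-p_{\sigma,\epsilon}^{\otimes k}\}.$$
By (14), $G(0)=0$. Put $w=(\log k/k)^{1/2}$. If $|\epsilon|\le w$ and $\eta\le w$, the Cauchy–Schwarz inequality under $p_0^{\otimes k}$ gives
$$|G(\epsilon)|\le4(E_{F^0}\hat T_k^2)^{1/2}(1+Cw^2)^{k/2}\le k^C.$$
By Cauchy's estimates, the Taylor polynomial $\tilde G$ of degree $n=\lceil C'\log k\rceil$ is within $k^{-m}$ of $G$ on $|\epsilon|\le w/2$, for a large enough $C'$.

Now take $\rho=w/(8n^2)$ and $\eta=\zeta\rho^{m/2}$, so that $\eta\asymp r_k$. For $\epsilon\in[\rho,w/2]$, all four densities in $G$ come from laws in $\mathcal U$. Suppose that the maximal bias is at most $|\delta|\eta/100$. Then (15) shows that, for large $k$,
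$$|\tilde G(\epsilon)/(\delta\eta)-1|\le1/20\qquad(\rho\le\epsilon\le w/2).$$
The distance from zero to this interval is at most $1/(2n^2)$ times its length. By Bernstein's inequality (16) below, the left side at $\epsilon=0$ is at most $e^{\sqrt2}/20<1$. But it equals one there. This contradiction proves (a).

*Proof of (b).* Carry out the construction with $g$ equal to $g_R$ at $F^0$. The data are a function of $k$ independent copies of $Y$. The variance $\sigma_e^2$ is constant on the family (13), and $1-f_i\ge1/(m+1)$. By (3) and Lemma 4, it suffices to treat the target $M(g_R)$, since $1/k=o(r_k)$ when $m\le3$.

For parameters that differ from $\theta_R$ only in the intercept and scales, the mean score is bounded by a constant times the discrepancy in (4). So A3 implies that (4) has a nonsingular Jacobian at $F^0$. By (14) and the implicit function theorem, its solution is a smooth function $\vartheta_\sigma(\epsilon,\eta)$ near $(0,0)$. This function does not depend on $\sigma$ when $\epsilon=0$.

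Apply (15) to the predictor with parameter $\vartheta_\sigma(\epsilon,\eta)$. The target is then a smooth function of $(\epsilon,\eta)$ for each $\sigma$, and the two $\eta$-derivatives at the origin differ by $\delta$. Its alternating sum over the four laws in $G$ is $\delta\eta\{1+o(1)\}$, uniformly for $\epsilon\in[\rho,w/2]$. The proof of (a) used nothing more about the target.

*Proof of (c).* Let $\mathcal E_j$ be the set of $F\in\mathcal U$ at which the second moment is at most $k^j$ and the absolute bias is at most $j/k$, for all $k\ge j$. Convergence in $\mathcal P$ implies convergence of the sample law in total variation, and convergence of $\mathrm{MSE}_i$. By Fatou's lemma and uniform integrability, $\mathcal E_j$ is closed in $\mathcal U$. It has empty interior, since (b) applies to every nonempty open subset of $\mathcal U$. The set in (c) is contained in $\bigcup_j\mathcal E_j$. □

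## 5 Concluding Remarks

Under the assumptions above, four units per area are necessary and sufficient for distribution-free second-order unbiased MSE estimation in all areas. Only the largest areas matter. The MSE in smaller areas can always be estimated to second order, because other areas supply the missing unit.

The exponent $m/4$ has a simple source. A component of size $\epsilon^{1/2}$ in the error density can be hidden in the data except through its square. It then goes unnoticed when $\epsilon$ is near $k^{-1/2}$, while it contributes $\epsilon^{m/2}$ to the MSE.

Some questions remain. Huber's nonsmooth score is covered only with known parameters. With estimated parameters and $m\ge4$, we have not determined the optimal order of the bias. The results are asymptotic, and we have not examined the estimator numerically. Averaging it over the choices of groups preserves the bias bound and should reduce the cost of sample splitting.

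## 6 Appendix: Proofs

### Proof of Lemma 1

Put $\psi_0(u)=s_v^{-1}\psi(u/s_v)$ and $b_0=bs_v$. For $j\ge1$ put $\psi_j(u)=s_e^{-1}\psi(u/s_e)$ and $b_j=bs_e$. Let $G(y_0,\dots,y_m)$ be a root $z$ of $\sum_{j=0}^m\psi_j(y_j-z)=0$. Then $G(y_0,y)=y_0+h(y-y_0\mathbf 1)$.

*Regularity.* If all terms are nearly saturated, the sum is close to $\psi(b)(\pm1/s_v+r/s_e)$ for an integer $|r|\le m$. This is nonzero for tie-free scales. So at any root some term is a fixed distance from saturation, and the slope in $z$ is at most $-c$. The root is therefore unique, and it is Lipschitz by monotonicity and translation equivariance.

For smooth $\psi$, all derivatives of the sum in $(z,y,s_v,s_e)$ are bounded, since $\psi'$ has compact support. Implicit differentiation then gives the stated bounds. For Huber's score, $h$ is continuous and piecewise affine with finitely many pieces.

*Compact support.* Near a point where $|y_j-G|>b_j$, the function $G$ does not depend on $y_j$. Thus $\partial_0\cdots\partial_mG$ is supported where $|y_j-G|\le b_j$ for all $j$. Since
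$$\partial_0\cdots\partial_mG=-(\mathcal Dh)(y-y_0\mathbf 1),$$
the support of $\mathcal Dh$ lies in $\{|y_j|\le b_0+b_j\text{ for all }j\}$.

*Nonvanishing.* Choose $j$ to minimize $\psi_j(\infty)$. Because $m\ge2$, there is a point at which $G=0$, $y_j=b_j$, and $|y_l|<b_l$ for $l\ne j$. Near it, let $G_1$ be the root obtained by freezing the $j$th term at $\psi_j(\infty)$. This function is smooth and independent of $y_j$, and its other partial derivatives are positive.

We have $G=G_1$ on one side of the surface $y_j-G_1=b_j$, and $G\ne G_1$ on the other. No coordinate of the normal vanishes, so the surface is noncharacteristic for $\partial_0\cdots\partial_m$. Holmgren's theorem (Hörmander 1990, Theorem 8.6.5) states that a distribution solution of a linear equation with analytic coefficients that vanishes on one side of a noncharacteristic $C^1$ surface vanishes near it. If $\mathcal Dh=0$, it applies to $G-G_1$ and gives a contradiction.

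*Finiteness of the norm.* For smooth $\psi$, $\nu\in C_c^\infty$ and there is nothing to prove. For Huber's score, we first show that $\chi_1h$ has an integrable transform for every $\chi_1\in C_c^\infty$.

A continuous piecewise affine function is a maximum of minima of affine functions (Ovchinnikov 2002). By inclusion–exclusion, it is a linear combination of maxima of affine functions. It therefore suffices to show that $\max(0,z_1,\dots,z_r)$ is locally an absolutely convergent Fourier integral.

For independent standard exponential variables $E_j$, the vector $(E_0-E_j)_{j=1}^r$ has density
$$(r+1)^{-1}\exp\Big\{\sum_jz_j-(r+1)\max(0,z_1,\dots,z_r)\Big\}.$$
Its transform is bounded by $C(1+|\sum_jt_j|)^{-1}\prod_j(1+|t_j|)^{-1}$, which is integrable by Young's convolution inequality. By the Wiener–Lévy theorem, the logarithm of a positive function with integrable transform agrees on each compact set with a function with integrable transform. This proves the claim.

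Take $\chi_2\in C_c^\infty$ equal to one near the support of $\nu$, and $\chi_1$ equal to one near the support of $\chi_2$. Then $\nu=\chi_2\mathcal D(\chi_1h)$. So $\check\nu$ is the convolution of a Schwartz function with a function that is integrable against $\varpi$. The inequality $\varpi(t)\le C(1+|t-t'|)^{m+1}\varpi(t')$ now gives $\|h\|_*<\infty$. □

### Proof of Lemma 3

If a polynomial $p$ of degree at most $n$ is bounded by $K_0$ on $[0,1]$, Bernstein's growth inequality gives
$$|p(A+w)|\le K_0\exp(2n|w|^{1/2})\qquad(A\in[0,1],\ w\in\mathbb C).\tag{16}$$
Indeed, if $2(A+w)-1=\cos(x+\mathrm iy)$, then $|p(A+w)|\le K_0e^{n|y|}$ and $y^2/2\le\cosh y-1\le2|w|$.

On $[0,1]$, (7) gives $|R|\le1$, $|xR|\le L^{-2}$ and $|xQ|\le2$. Markov's inequality for derivatives of polynomials gives $|Q|\le CL^2$. Write $\mathcal E(w)=\exp(CL|w|^{1/2})$, and note that a factor $1+L^2|w|$ can be absorbed by increasing $C$. Using (16) and $A=(A+w)-w$, we find
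$$|Q(A+w)|\le\frac{C\mathcal E(w)}{A+L^{-2}},\qquad A|AQ(A+w)-1|=A|R(A+w)+wQ(A+w)|\le\frac{C\mathcal E(w)}{L^2}.\tag{17}$$

Suppose now that $p$ has degree at most $d$ and $|p(A+w)|\le K_0\mathcal E(w)$. Cauchy's estimate on $|w|=r^2/L^2$ bounds its $r$th Taylor coefficient at $A$ by
$$|p_r|\le K_0(CL^2/r^2)^r\qquad(r\ge1).$$
With the second part of (17), this proves the third assertion.

The substitution in Step 3 commutes with translation, so it turns $p$ into $\hat p=\sum_rp_r\bar e_r(\xi-A)$. The quantity $\binom dr\bar e_r(\xi-A)$ is the coefficient of $z^r$ in $\prod_l\{1+z(\xi_l-A)\}$. For $|z|\le1$,
$$E|1+z(\xi_l-A)|^4\le1+4|z|d^{-1/2}+C|z|^2.$$
Cauchy's formula on $|z|=(r/d)^{1/2}$ and the bound $\binom dr\ge(d/r)^r$ give $\|\bar e_r(\xi-A)\|_4\le(Cr/d)^{r/2}$. Put $x=(CL^4/d)^{1/3}$. Then
$$\|\hat p\|_4\le K_0\Big\{1+\sum_{r\ge1}(x/r)^{3r/2}\Big\}\le K_0\Big(\sum_{r\ge0}\frac{x^r}{r!}\Big)^{3/2}=K_0e^{3x/2}.$$
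Apply this to the two polynomials in (17). □

### Proof of Lemma 4

Let $\mathcal J$ be either $\mathcal I$ or the set of all areas. Each $\Psi_l$ is bounded with bounded derivatives in $\theta$, and has mean zero at $\theta_R$. Deleting at most $(m+7)c_0k+1$ areas changes the mean score by little in $C^1$. So the inequality in A3 persists for $\mathcal J$, with a smaller constant. Put
$$\zeta=k^{-1}\sum_{l\in\mathcal J}\Psi_l(y_l;\theta_R),\qquad J_{\mathcal J}=-k^{-1}\sum_{l\in\mathcal J}E\,\partial_\theta\Psi_l(y_l;\theta_R).$$

Apply Hoeffding's inequality on a finite net. With probability $1-O(e^{-ck})$, the average score and its derivative are uniformly within a small constant of their means. On this event there is a unique root $\hat\theta_{\mathcal J}$ in $\Theta$, and $|\hat\theta_{\mathcal J}-\theta_R|\le C|\zeta|$. Taylor's formula gives, in every $L^r$,
$$\hat\theta_{\mathcal J}-\theta_R=J_{\mathcal J}^{-1}\zeta+\mathcal Q_{\mathcal J}(\zeta,\zeta')+O(k^{-3/2}).$$
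Here $\zeta'$ is the centred average derivative. The quadratic form $\mathcal Q_{\mathcal J}$ has coefficients that are smooth functions of $J_{\mathcal J}$ and the mean second derivative.

Condition on area $i$. Up to errors $O(k^{-3/2})$ in $L^2$, the first and second conditional moments of $\hat\theta_{\mathcal J}-\theta_R$ are
$$k^{-1}\{1_{\{i\in\mathcal J\}}J_{\mathcal J}^{-1}\Psi_i+b_{\mathcal J}\}\qquad\text{and}\qquad k^{-1}\Sigma_{\mathcal J}.$$
The nonrandom quantities $b_{\mathcal J}$ and $\Sigma_{\mathcal J}$ are Lipschitz functions of sums $k^{-1}\sum_{l\in\mathcal J}$ of bounded terms. They differ by $O(d/k)$ between the two choices of $\mathcal J$, as does $J_{\mathcal J}^{-1}$.

Let $\ell(\theta)=\{H(y_i;\theta)-\bar x^\top\beta-v_i\}^2$. By Lemma 1, its first three derivatives are bounded by $C(1+|v_i|+|Y_i|)$. Expanding at $\theta_R$ gives
$$E\ell(\hat\theta_{\mathcal J})=M(g_R)+k^{-1}\Big\{1_{\{i\in\mathcal J\}}E(\nabla\ell^\top J_{\mathcal J}^{-1}\Psi_i)+E\nabla\ell^\top b_{\mathcal J}+\tfrac12\operatorname{tr}(E\nabla^2\ell\,\Sigma_{\mathcal J})\Big\}+O(k^{-3/2}).$$
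This proves the first assertion. It also shows that
$$M_i-E\ell(\hat\theta_{\mathcal I})=k^{-1}E(\nabla\ell^\top J_{\mathcal I}^{-1}\Psi_i)+O(d/k^2+k^{-3/2}).$$

The correction in Step 5 is $O(\log k/k)$, and the second assertion follows. Expanding the square gives
$$E\,M(g_\beta)-E\ell(\hat\theta_{\mathcal I})=k^{-1}E\{\chi(y_i/\log k)\nabla\ell(\hat\theta_{\mathcal I})^\top\hat J^{-1}\Psi_i(y_i;\hat\theta_{\mathcal I})\}+O(\log^2k/k^2).$$
Replacing $\hat\theta_{\mathcal I}$ and $\hat J$ by $\theta_R$ and $J_{\mathcal I}$ changes the expectation by $O(k^{-1/2})$. Replacing $\chi$ by one changes it by $O(1/\log k)$, by Markov's inequality. Comparing the last two displays proves the third assertion. □

### Proof of Lemma 5

Write $g=g_\beta$. By Lemma 1, $g(0)$ and all derivatives of $g$ of positive order are bounded, uniformly in the conditioning data. The correction in Step 5 has derivatives $O(\log k/k)$ and is supported in a ball of radius $O(\log k)$. Hence $|\check\nu(t)|\le C_r(1+|t|)^{-r}$ for every $r$. If $n_i<m$, then $\nu=0$.

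The cutoff $\lambda$ therefore changes (8) by $O(k^{-2})$. So the first assertion holds at $\gamma=0$.

For general $\gamma$, the residuals are $Y_l+X_l\gamma$, and
$$g_{\beta-\gamma}(Y)=g(Y-X_i\gamma)+\bar x^\top\gamma.$$
Thus $\omega$ is multiplied by $e^{-\mathrm it^\top X_i\gamma}$. We examine the other factors for $|t|\le\lambda$. In this range $|t|^2|\gamma|^2\le k^{-17/30}$, which is $o(L^{-2})$ and $o(d^{-1/2})$. Below, "derivatives" means derivatives in $\gamma$ of order at most three.

* The derivatives of $\hat C$ are bounded in $L^4$.
* Those of $\hat\pi$ are bounded in $L^4$ by $C(1+|t|)^3\prod_{j=0}^m\min(1,|t_j|)$.
* By Lemma 2, $E\hat B$ is an average of terms
$$|\phi(t_j)|^2\{\Gamma(t)+w^\top\gamma\,Ee^{\mathrm it^\top Y}\}e^{\mathrm i\varphi^\top\gamma},$$
with $|w|\le C$ and $|\varphi|\le C|t|$. So $E\hat B=O(A^2)$, and its derivatives are $O\{A^2(1+|t|)^3\}$.
* The variable $e_{l1}-e_{l2}$ is symmetric, so
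$$E\xi_l=m^{-1}\sum_{j=1}^m|\phi(t_j)|^2\cos\{t_j(x_{l1}-x_{l2})^\top\gamma\}=A+\eta_l.$$
Here $|\eta_l|\le C|t|^2|\gamma|^2$, and the derivatives of $\eta_l$ are $O\{(1+|t|)^3\}$.

By independence,
$$E\hat Q=Q(A)+Q'(A)\bar e_1(\eta)+\sum_{r\ge2}\frac{Q^{(r)}(A)}{r!}\,\bar e_r(\eta).$$
By (7) and Lemma 3, $A^2Q(A)$ and $A^2Q'(A)$ are bounded. Also, $A^2$ times the last sum is at most
$$L^{-2}\sum_{r\ge2}(CL^2|t|^2|\gamma|^2)^r\le CL^2|t|^4|\gamma|^4.$$
Multiply the factors and integrate, using the rapid decay of $\check\nu$. We find that $E\hat M[\beta-\gamma]$ is a function with three bounded derivatives, plus $O(L^2|\gamma|^4)$. Taylor's formula at $\gamma=0$ proves the first assertion.

For the second, note that Lemma 3 still applies to $\hat Q$, because $|\eta_l|\le d^{-1/2}$. The four means used for (9) acquire only phase factors and terms $O(|\gamma|A)$. Hence (9) holds with $E\hat B$ in place of $A\Gamma$. Finally,
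$$|E\hat B-A\Gamma|\,\|\hat Q\|_4\le C\Lambda(1+|t|)^3|\gamma|,$$
and the changes in $\hat C$, $\hat\pi$ and $\omega$ are bounded by $|\gamma|$ times their derivative bounds. Repeating the proof of (10) completes the argument. □
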